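# PAC-Learning Ambiguous NTS Languages: A Lower Bound, and a Smoothed Algorithm Using Faint Constituency Hints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark proved that unambiguous NTS languages are PAC-learnable from positive data in time polynomial in three parameters of the distribution, and left the ambiguous case open. We show that his theorem fails for ambiguous grammars: exponentially many sentences can be necessary although all three parameters are inverse polynomial. We then give a learner that needs neither unambiguity nor any of the three parameters, under two other assumptions. The production probabilities are slightly perturbed at random, and each span of a sentence carries an independent coin flip whose bias is slightly higher on constituents. The learner covers every grammar whose non-terminals generate disjoint languages, and hence every NTS language. With high probability it outputs a subset of the target with small error. For a fixed bound on production length, it is polynomial in the grammar size, the fourth moment of sentence length, and the reciprocals of the perturbation size and the hint strength.

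## 1 Introduction

Distributional learning groups substrings by the contexts in which they appear. Clark [Cla06] gave this idea a PAC guarantee for context-free languages. His learner sees sentences from a PCFG based on an unambiguous non-terminally separated (NTS) grammar. It returns a subset of the language that has nearly all of the probability. Its cost depends on three parameters of the distribution, called distinguishability, reachability and separability.

Clark identified two shortcomings. The one he thought most important is the ban on ambiguity. The other is that the parameters conceal restrictions on the language, and he suspected that separability could not always be bounded. We address both.

First, unambiguity cannot simply be dropped. There are NTS grammars with good values of all three parameters, and at most two trees per sentence, for which every learner needs exponentially many examples (Theorem 1). There is also a small unambiguous NTS grammar whose separability is zero for almost all probabilities (Proposition 1).

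Second, we replace all four of Clark's hypotheses by two of a different kind (Theorem 2).

- The grammar is chosen adversarially, but its probabilities receive a small random perturbation, as in smoothed analysis [ST04].
- The learner has a faint cue to constituency. For example, each constituent might be marked with probability 0.51 and every other span with probability 0.50. No parse tree and no non-terminal label is ever shown.

For productions of bounded length and a polynomial bound on the fourth moment of sentence length, all NTS languages are then learnable in polynomial time. The grammar may be ambiguous and recursive, and may have no frequent sentences at all. Indeed we need only that distinct non-terminals generate disjoint languages. We have not been able to dispense with the cue.

The perturbation does not make non-terminals easy to tell apart. Two of them may behave identically until they reach a distant ancestor, which the learner cannot yet recognise. What we prove is that such confusion is confined to non-terminals with only one frequent, recognisable way of being used. The learner can then keep a polynomial number of alternatives open until the evidence arrives, and errors do not compound with depth.

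## 2 Notation and Definitions

We write $\Sigma$ for the alphabet, $\lambda$ for the empty string and $\|\cdot\|$ for the maximum norm. A *span* of a string is a non-empty interval of its positions. A *context* of $u$ in a language $L$ is a pair $(l,r)$ with $lur\in L$. Strings with the same contexts are *congruent*.

### 2.1 Grammars

A grammar $G$ has non-terminals $V$, productions $P$ and a set of initial symbols. No right-hand side is empty or a single non-terminal, and every non-terminal occurs in the derivation of some sentence. We write $L(A)$ for the terminal strings derived from $A$. A *node* of a derivation tree always means a non-terminal node. Distinct nodes have distinct spans, and two nodes are *disjoint* if their spans are.

### 2.2 NTS Languages

**Definition 1.** $G$ is *NTS* if $A\overset{*}{\Rightarrow}\alpha\beta\gamma$ and $B\overset{*}{\Rightarrow}\beta$ imply $A\overset{*}{\Rightarrow}\alpha B\gamma$. It is *disjoint* if $L(A)\cap L(B)=\emptyset$ whenever $A\ne B$.

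An NTS grammar is disjoint, since a common string would give $A\overset{*}{\Rightarrow}B$. Excluding unit productions loses no NTS language, since they could only link non-terminals with the same language. Disjoint grammars describe strictly more languages. For instance, $S\to aSa\mid bSb\mid aa\mid bb$ is disjoint and its language is not deterministic, whereas NTS languages are [BS85].

In a disjoint grammar, a string $x\in L(A)$ is a *phrase* with *label* $A$. A set of strings is *pure* if it is contained in a single $L(A)$. Distinct productions have distinct right-hand sides.

### 2.3 Distributions

For a distribution $D$ on sentences, the context distribution $C_u$ of a substring $u$ gives $(l,r)$ probability proportional to $D(lur)$. As in [Cla06], a hypothesis is *successful* if it is a subset of the target language and omits probability at most $\epsilon$.

### 2.4 PCFGs

A PCFG assigns each production $\rho$ a probability $\pi_\rho>0$, and has a distribution on initial symbols. For a random derivation tree we define:

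- $F_A$, the expected number of nodes labelled $A$;
- $F_\rho$, the expected number of nodes using $\rho$;
- $Q(\rho,\tau)$, the expected number of ordered pairs of disjoint nodes using $\rho$ and $\tau$ respectively.

A *slot* is a pair $\gamma=(\alpha,\alpha')$ of strings over $V\cup\Sigma$. We write $\gamma[B]$ for the production with right-hand side $\alpha B\alpha'$, and put

$$r(B,\gamma)=F_{\gamma[B]}/F_B,\qquad r(B,\gamma,\tau)=Q(\gamma[B],\tau)/F_B .$$

Both are zero if there is no such production.

## 3 Learnability and Parameters

### 3.1 The Three Parameters Do Not Suffice

The conditions of [Cla06] are as follows.

- *$\mu_1$-distinguishable:* each non-terminal generates some string with probability above $\mu_1$.
- *$\mu_2$-reachable:* each non-terminal generates some $u$ with $\|C_u\|>\mu_2$.
- *$\nu$-separable:* $\|C_u-C_v\|\ge\nu\min(\|C_u\|,\|C_v\|)$ for all non-congruent substrings $u,v$.

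**Theorem 1.** *For each $n\ge2$ there is a family of PCFGs on NTS grammars with the following properties. They have $O(n)$ productions of length at most 3, at most two trees per sentence, and $E|w|^2=O(n^2)$. They satisfy the three conditions with $\mu_1,\mu_2=\Omega(n^{-2})$ and $\nu=\Omega(n^{-4})$. Any learner that is successful with probability $1/2$ on every member, for $\epsilon=1/(12(n+3))$, needs at least $2^{n-2}-1$ sentences. This holds even if the sentences come with their unlabelled trees.*

*Proof.* There is one grammar for each $s\in\{0,1\}^n$. For each $A$ in $\mathcal A=\{X_0,\dots,X_n,Y_0,\dots,Y_n\}$ take a *head* letter $h_A$ and a *marker* letter $d_A$. Let $\Gamma$ consist of $0$, $1$, $e$ and the markers, and give each $c\in\Gamma$ a copy $\bar c$. The initial symbol is $S$. For $A\in\mathcal A$, $1\le i\le n$ and $c\in\Gamma$ the productions are

$$S\to X_ne\mid\langle R\rangle\mid h_Ad_A\mid A\,d_A,\qquad R\to\diamond\mid cR\bar c,\qquad A\to h_A,$$
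$$Y_i\to Y_{i-1}s_i,\qquad X_i\to X_{i-1}0\mid X_{i-1}1\mid Y_{i-1}(1-s_i).$$

Thus, for $z\in\{0,1\}^n$, the string $h_{Y_0}ze$ is a sentence exactly when $z\ne s$.

The grammar is NTS. A form derived from a member of $\mathcal A$ occurs only as a prefix, and such prefixes reduce deterministically from the left. The production $S\to h_Ad_A$ is matched by $S\to Ad_A$. A form derived from $R$ occurs only at the centre, and one derived from $S$ only as a whole. Only the sentences $h_Ad_A$ are ambiguous.

*Probabilities.* Let $\beta=4^{-n}$. Give $h_{X_i}$ weight $2^i$, give $h_{Y_0}$ weight 1, and give the other heads weight $\beta$. Let each $A\in\mathcal A$ generate its strings in proportion to the weights of their heads. To achieve this, choose each production in proportion to the total weight of the strings it leads to.

The four kinds of $S$-production have total probabilities $1/3$, $1/3$, $(1-\beta)/3$ and $\beta/3$, shared equally within each kind. The productions $R\to0R\bar0$ and $R\to1R\bar1$ each have probability $(1-1/n)/2$. The other $2n+4$ productions of $R$ share $1/n$ equally. Then $E|w|^2=O(n^2)$.

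*Distinguishability and reachability.* The total weight of $L(X_i)$ lies between $2^i$ and $(n+3)2^i$. So $X_i$ generates $h_{X_i}$ with probability at least $1/(n+3)$. Also $Y_i$ generates $h_{Y_0}s_1\cdots s_i$ with probability at least $1/2$. The string $h_A$ has the context $(\lambda,d_A)$ with probability $\Omega(1/n)$. For $R$ use the string $\diamond$ and the context $(\langle,\rangle)$. For $S$ use $h_Ad_A$ and the empty context.

*Separability.* Suppose first that $u$ contains neither a head nor $\diamond$. Its context in the shortest sentence $\langle\cdots\rangle$ that contains it is a context of no other string. It therefore suffices to show that this sentence has $\Omega(n^{-4})$ times the probability of any sentence containing $u$.

This is clear for sentences starting with $\langle$. If $u$ occurs in a sentence starting with a head, then $u$ consists of $k\le n$ bits, possibly followed by $e$ or a marker. That sentence has probability at most $2^{-k}$, while the bracketed one has probability $\Omega(2^{-k}n^{-4})$.

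The remaining substrings are of three kinds: sentences, proper substrings containing $\diamond$, and phrases with labels in $\mathcal A$. Strings of different kinds share no context, and strings that share no context satisfy the inequality with $\nu=1$. It remains to compare strings of the same kind.

- All sentences are congruent.
- Take a proper substring containing $\diamond$ and cancel the matched pairs around $\diamond$. The remainder is determined by any one context, and determines all of them. So two such strings that share a context are congruent.
- Phrases with the same label are congruent. Phrases with different labels in $\mathcal A$ share a context only when $u\in L(Y_i)$ and $v\in L(X_i)$. The contexts $(\lambda,ze)$ of $v$ are equally likely. So $\|C_v\|$ is attained at $(\lambda,s_{i+1}\cdots s_ne)$ or at $(\lambda,d_{X_i})$, and neither is a context of $u$.

*The lower bound.* Let $D_0$ be the distribution obtained by setting $\beta=0$ and admitting the missing sentence $h_{Y_0}se$ with weight 1. It does not depend on $s$, and it is within $2^{-n}$ of the target in total variation. The same holds for the distributions of unlabelled trees, since all trees of $X_n$ are left-branching.

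Each sentence $h_{Y_0}ze$ has probability at least $2^{-n}/(3(n+3))$. So a successful hypothesis omits at most $2^{n-2}+1$ of the strings $h_{Y_0}ze$, and one of them must be $h_{Y_0}se$. If $s$ is uniform and the sample comes from $D_0$, this has probability at most $1/4+2^{-n}$. With $N$ genuine examples it has probability at most $1/4+(N+1)2^{-n}$. QED

**Proposition 1.** *There is an unambiguous NTS grammar that, for almost all probabilities, is not $\nu$-separable for any $\nu>0$.*

*Proof.* Take $S\to dAe\mid dBe\mid d'Ae\mid d''Be$, with $A\to aAb\mid c$ and $B\to aBb'\mid c'$. Let $\alpha$ and $\beta$ be the probabilities of the two recursive productions. Suppose $\alpha>\beta$; the case $\alpha<\beta$ is symmetric.

The strings $u=da^k$ and $v=d'a^k$ are not congruent, and $\|C_v\|=1-\alpha$. But $C_u$ is a mixture of $C_v$ with another distribution whose weight is $O((\beta/\alpha)^k)$. Let $k$ tend to infinity. QED

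### 3.2 Smoothing and Hints

From now on $G$ is disjoint. We add a new start symbol $S_0$, with a production $S_0\to{\vdash}S{\dashv}$ for each initial symbol $S$. The learner supplies the end markers itself. It is given $\Sigma$ and bounds $p\ge|P|$, $\ell\ge3$ on the length of right-hand sides, and $\Lambda\ge E|w|^4$.

A tree uses each production at most $|w|$ times, and has at most $2|w|\le|w|^2$ nodes. Hence $F_A$, $F_\rho$ and $Q(\rho,\tau)$ are all at most $\Lambda$.

**Definition 2.** The probabilities are *$\sigma$-smoothed*, for $\sigma\le1$, if $\pi_\rho$ is proportional to $e^{\xi_\rho}$ among productions with the same left-hand side, where the $\xi_\rho$ are independent and have densities bounded by $1/\sigma$.

For example, start from any PCFG, multiply each probability by the exponential of an independent uniform draw from $[0,\sigma]$, and renormalise. The perturbation is made once and does not change the language.

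**Definition 3.** A sentence carries *hints of strength $q$* if its spans are marked independently, given its tree. The span of a node is marked with probability $q_0+q$, and any other span with probability $q_0$. The learner knows $q_0\ge0$ and $q>0$.

The next lemma is our only use of smoothing. For $b,\delta\in(0,1)$ put

$$\Delta=\sigma\delta b^4/(2^{11}p^6).\tag{1}$$

**Lemma 1 (two slots).** *Outside a set of perturbations of probability at most $\delta$, the following holds whenever $E|w|^4\le\Lambda$. Let $B\ne B'$ and $\gamma_1\ne\gamma_2$. Suppose that the four productions $\rho_j=\gamma_j[B]$ and $\rho_j'=\gamma_j[B']$ exist and have expected counts at least $b\Lambda$. Then for some $j$, and some $\tau$ among these four productions,*

$$|r(B,\gamma_j)-r(B',\gamma_j)|\ge\Delta\quad\text{or}\quad|r(B,\gamma_j,\tau)-r(B',\gamma_j,\tau)|\ge\Delta .$$

*Proof.* Suppose all these differences are below $\Delta$. We show that a certain function of $\xi$ is small while one of its derivatives is large, and then that this is unlikely.

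Let $a\in\mathbb Z^P$ be the formal sum $\rho_1-\rho_1'-\rho_2+\rho_2'$. It is non-zero, since otherwise $\rho_1=\rho_2$ and $\rho_1'=\rho_2'$, which forces $\gamma_1=\gamma_2$. Write $n_X(\rho)$ for the number of occurrences of $X$ on the right of $\rho$. Then

$$\sum_\rho a_\rho=0,\qquad\sum_\rho a_\rho n_X(\rho)=0\quad\text{for all }X\in V.\tag{2}$$

Put $f=\sum_\rho a_\rho\log F_\rho$. The four ratios $r(B,\gamma_j)$ and $r(B',\gamma_j)$ are at least $b$, so

$$|f|\le2\Delta/b.\tag{3}$$

*A statistic with large variance.* Let $\omega_\rho=a_\rho/F_\rho$. Let $W$ be the sum of $\omega_\rho$ over the nodes of a tree, where $\rho$ is the production at the node. Let $\psi(X)$ be its expectation for a tree rooted at $X$. By (2), $EW=\psi(S_0)=0$. Separating equal, nested and disjoint pairs of nodes gives

$$EW^2=\sum_\rho\frac{a_\rho^2}{F_\rho}+2\sum_\rho a_\rho\sum_Xn_X(\rho)\psi(X)+\sum_\tau\frac{a_\tau}{F_\tau}\sum_\rho a_\rho\frac{Q(\rho,\tau)}{F_\rho}.$$

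The first term is at least $1/\Lambda$, and the second vanishes by (2).

For the third, note that $Q(\rho_j,\tau)/F_{\rho_j}=r(B,\gamma_j,\tau)/r(B,\gamma_j)\le1/b$, and likewise for $\rho_j'$ and $B'$. These two quotients therefore differ by at most $\Delta/b+\Delta/b^2\le2\Delta/b^2$. So the third term has absolute value at most $16\Delta/(b^3\Lambda)\le1/(2\Lambda)$, and $EW^2\ge1/(2\Lambda)$.

Since $|W|\le4|w|/(b\Lambda)$, we have $E|W|^3\le64/(b^3\Lambda^2)$. By the Cauchy–Schwarz inequality,

$$E|W|\ge(EW^2)^2/E|W|^3\ge b^3/256 .$$

*A large derivative.* For a production $\tau$ with left-hand side $A$, let

$$k_\tau=\omega_\tau+\sum_Xn_X(\tau)\psi(X)-\psi(A).$$

The sum of $k_\tau$ over the nodes of a tree telescopes to $W$. Hence $E|W|\le\sum_\tau F_\tau|k_\tau|$.

Let $J_{AX}$ be the expected number of children labelled $X$ of a node labelled $A$. All expected counts are finite and all non-terminals are reachable. So $J$ has spectral radius below 1, and $(F_A)_A$ is row $S_0$ of $(I-J)^{-1}$.

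Now $\partial f/\partial\xi_\tau$ is the derivative of $\sum_\rho\omega_\rho F_\rho=\psi(S_0)$ with $\omega$ held fixed. Differentiate the equations

$$\psi(A)=\sum_{\rho\text{ of }A}\pi_\rho\Big(\omega_\rho+\sum_Xn_X(\rho)\psi(X)\Big).$$

For productions $\rho,\tau$ of the same non-terminal, $\partial\pi_\rho/\partial\xi_\tau=\pi_\tau(1_{\rho=\tau}-\pi_\rho)$. So $(I-J)\,\partial\psi/\partial\xi_\tau$ equals $\pi_\tau k_\tau$ at the left-hand side of $\tau$, and zero elsewhere. Thus $\partial f/\partial\xi_\tau=F_\tau k_\tau$, and for some $\tau$,

$$|\partial f/\partial\xi_\tau|\ge b^3/(256p).\tag{4}$$

*Anticoncentration.* Fix $a$, $\tau$ and every coordinate of $\xi$ except $\xi_\tau$. Let $A$ be the left-hand side of $\tau$, and let $Z=\sum_{\rho\text{ of }A}e^{\xi_\rho}$. Only row $A$ of $I-J$ varies, and $Z$ times that row is affine in $y=e^{\xi_\tau}$.

By Cramer's rule, $F_X\det(I-J)$ is the determinant of $I-J$ with row $X$ replaced by a fixed unit vector. It is constant for $X=A$, and for $X\ne A$ it becomes affine in $y$ on multiplication by $Z$. Consequently $ZF_\rho\det(I-J)$ is affine in $y$ for every $\rho$.

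So on the open set where the counts are finite, $e^f$ is a quotient of two polynomials of degree at most 2 in $y$. Either $f$ is constant and (4) fails, or $f$ takes each value at most twice. By a change of variables, the values of $\xi_\tau$ satisfying both (3) and (4) have measure at most

$$2\cdot\frac{4\Delta}{b}\cdot\frac{256p}{b^3}=\frac{2^{11}p\Delta}{b^4}.$$

Multiply by the density bound $1/\sigma$, and sum over at most $p^4$ vectors $a$ and $p$ productions $\tau$. By (1) the total is at most $\delta$. QED

## 4 Algorithm

The algorithm, **PACHINT**, recognises taller phrases in each round. Between rounds it keeps only a *pool* of sets of strings. The pool may contain impure sets, and the learner does not know which they are. The invariant is:

> (I) Every string in a pool set lies in some pure pool set.

To see why alternatives are needed, consider $A_0\to Y_0Z$ and $A_1\to Y_1Z$, with $Z\to z_0\mid z_1$. Locally there are two independent binary choices. One matters higher up and the other does not. Keeping every combination of such choices is exponentially expensive, and forgetting the wrong one is unsound. Lemma 1 will show that it is enough to remember one at a time.

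**Cells and patterns.** A *cell* is a sequence of at most $\ell$ entries, each a letter or a boxed string $[x]$, other than a single box. Its *yield* is the concatenation of its entries. The cell of a node lists its terminal children and the boxed yields of its other children, in order. A cell is *valid* if its boxes hold phrases, and replacing them by their labels gives a right-hand side. A valid cell determines a production, and its yield is a phrase.

A *pattern* is a cell with pool sets in place of boxes, and it matches cells entry by entry. It is *pure* if all its sets are.

For a set $T$ of strings, let $F(T)$ be the expected number of nodes with yield in $T$. For patterns, let $F(\Pi)$ be the expected number of nodes whose cell matches $\Pi$. Let $Q(\Pi,\Pi')$ be the expected number of ordered pairs of disjoint nodes matching $\Pi$ and $\Pi'$.

**Tests.** A *test* $g$ is a pattern $\Pi[\cdot]$ with one hole, optionally accompanied by a second pattern $\Pi'$. Its value on $T$ is, respectively,

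$$e_g(T)=F(\Pi[T])/F(T)\qquad\text{or}\qquad e_g(T)=Q(\Pi[T],\Pi')/F(T).$$

Let $e(T)$ be the vector of all test values. Hats denote estimates. A set or pattern is *rare* if its estimate $\hat F$ is below $\eta$. The numerical parameters are fixed in Section 4.1.

**Algorithm 1 (PACHINT).** Start with an empty pool. Perform $H$ rounds of steps 1–5, and then steps 6–7 once.

1. From fresh sentences, estimate $F(\Pi)$ for all patterns. Also estimate $F(T\cap T')$ and $e(T\cap T')$ for all pool sets $T,T'$, including $T=T'$.
2. Call a pool set $T$ *homogeneous* if it is not rare, and $\|\hat e(T\cap T')-\hat e(T)\|\le2\theta$ whenever $T\cap T'$ is not rare. Link two homogeneous sets if their vectors $\hat e$ are within $6\theta$. The connected components are the *classes*.
3. A string is *good* if it lies in some pool set and in no rare $T\cap T'$. Its class is that of the first homogeneous set containing it. A cell is *good* if its boxes hold good strings, its yield has length at most $H$, and it matches no rare pattern. Its *type* is obtained by replacing each box by its class.
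4. Draw $\lceil\eta^{-1}\ln(4pH/\delta)\rceil$ fresh sentences. List the types of all good cells whose yields are substrings of them, and abort if there are more than $p$. A good cell with a listed type is *accepted*. An unlabelled tree is *accepted* if all its cells are.
5. For each listed type $\mathbf a$ and each $0\le j<H$, let $T(\mathbf a,j)$ be the set of yields of accepted trees that have a cell of type $\mathbf a$ at depth $j$. These sets form the new pool.
6. Keep the accepted cells of the last round, and draw $m$ fresh sentences. Let $\mathcal C$ be the set of accepted cells whose yields are substrings of them. Form a graph whose vertices are the yields and boxed strings of these cells. Join $x$ and $x'$ if $x$ is *replaceable* by $x'$, as defined below.
7. Output a grammar $\hat G$ with one non-terminal for each component of the graph. Each cell in $\mathcal C$ gives a production, obtained by replacing its yield and its boxes by their components. The initial symbols are the components containing sample sentences.

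We say that $x$ is *replaceable* by $x'$ if there is a chain of accepted cells $c_1,\dots,c_k$ with two properties. First, $c_1$ has a box holding $x$, each later cell has a box holding the yield of its predecessor, and $c_k$ yields a sample sentence. Second, when this occurrence of $x$ is changed to $x'$ throughout the chain, every cell remains accepted and keeps its type.

### 4.1 Bounds

We define the following quantities, in order:

$$m=2\Big\lceil\frac p\epsilon\ln\frac{8p}\delta\Big\rceil,\qquad\epsilon_0=\Big(\frac{\delta}{8m^2\Lambda^2}\Big)^2,\qquad H=\lceil2\Lambda/\epsilon_0\rceil,$$

$$M=pH,\qquad C=(M+|\Sigma|+1)^\ell,\qquad\eta=\frac{\epsilon_0}{10HC},$$

$$\kappa=\frac{\eta}{2\Lambda},\qquad b=\frac{\kappa^3}4,\qquad\theta=\frac{\Delta\kappa^{2\ell}}{12M}.$$

Here $\Delta$ is given by (1). There are at most $M$ pool sets, at most $C$ patterns and at most $C$ intersections $T\cap T'$. Let

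$$K=\frac{p\,|\Sigma|\,\Lambda}{\sigma q\epsilon\delta}.$$

The estimates are *accurate* if every estimate of an $F$ or a $Q$ is within $\theta\eta^2/(4\Lambda)$ of the truth. In that case rare objects have $F<2\eta$ and the others have $F\ge\eta/2$. Also $\|\hat e(T)-e(T)\|\le\theta$ for every non-rare set $T$ estimated in step 1.

**Proposition 2.** *With $K^{O(\ell^2)}$ sentences, all estimates are accurate with probability at least $1-\delta/4$. The running time is $(K+N)^{O(\ell^2)}$, where $N$ is the total length of the sample.*

*Proof.* For a span $s$, let $Z_s=(1_{s\text{ is marked}}-q_0)/q$. Given the tree, these variables are independent, and the mean of $Z_s$ is the indicator that $s$ is a node. Both $|Z_s|$ and $|1-Z_s|$ are at most $1/q$. For spans containing an end marker the indicator is known, and we use it as $Z_s$.

A cell placed at a position in a sentence is the cell of a node exactly when two conditions hold. Its whole span and the spans of its boxes are nodes. No other union of consecutive entries is a node. So the indicator of this event has an unbiased estimate that is a product of at most $\ell^2$ factors $Z_s$ or $1-Z_s$, over distinct spans. For two disjoint cells, multiply the two estimates.

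Pool sets contain strings of length at most $H$, so a sentence has at most $|w|(H+2)^\ell$ relevant placements. Each quantity therefore has an unbiased one-sentence estimate bounded by $|w|^2(H+2)^{2\ell}q^{-2\ell^2}$. Its variance is $K^{O(\ell^2)}$. The sets in a round are fixed before its sample is drawn, so Chebyshev's inequality and a union bound apply.

Pool sets are stored through their definitions. Given the memberships of all substrings of a string in one pool, chart parsing computes their memberships in the next. Replaceability is a reachability problem on the spans of a sample sentence. QED

## 5 Proof

Fix a perturbation for which $E|w|^4\le\Lambda$ and the conclusion of Lemma 1 holds. Assume that the estimates are accurate. In Lemmas 2–4 we consider one round whose incoming pool satisfies (I).

Call a non-terminal *active* if it labels a good string. For $T\subseteq L(B)$, let $z(T)$ be the probability that $B$ generates a string in $T$. Disjointness gives $F(T)=F_Bz(T)$. An active $B$ has a pure pool set $T_B\subseteq L(B)$ that is not rare, so

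$$F_B\ge\kappa\Lambda,\qquad z(T_B)\ge\kappa.\tag{5}$$

A slot or right-hand side is *active* if all its non-terminals are.

**Lemma 2.** *Every good string has a class, which depends only on its label. Suppose that $B$ and $B'$ have the same class, $\gamma$ is an active slot, and $\tau$ has an active right-hand side. Then*

$$|r(B,\gamma)-r(B',\gamma)|<\Delta,\qquad|r(B,\gamma,\tau)-r(B',\gamma,\tau)|<\Delta .$$

*Proof.* Let $T\subseteq L(B)$ be non-empty. Any node with yield in $T$ is labelled $B$, and its subtree is generated independently of the rest of the tree. The numerator and denominator of each $e_g(T)$ are therefore both proportional to $z(T)$. So $e(T)$ is a vector $e(B)$ that depends only on $B$. In particular, every non-rare pure pool set is homogeneous.

Let $x\in L(B)$ be good. By (I) it lies in a pure pool set $T'$, which is not rare and hence is homogeneous. Let $T$ be any homogeneous set containing $x$. Then $T\cap T'$ is a non-rare subset of $L(B)$, so $\|\hat e(T)-e(B)\|\le3\theta$. All homogeneous sets containing good strings of $L(B)$ are thus linked to one another. This proves the first claim.

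A path within a class has fewer than $M$ links. So if $B$ and $B'$ have the same class, then

$$\|e(B)-e(B')\|\le6M\theta<\Delta\kappa^{2\ell}.$$

Form tests from $\gamma$ and from the right-hand side of $\tau$, replacing each non-terminal $X$ by $T_X$. Their values at $B$ are $r(B,\gamma)$ and $r(B,\gamma,\tau)$, each multiplied by at most $2\ell$ factors $z(T_X)$. Their values at $B'$ have the same factors. Now apply (5). QED

A good cell matches a pure pattern that is not rare. Some node matches that pattern, so the cell is valid and its production $\rho$ has

$$F_\rho\ge\eta/2=\kappa\Lambda.\tag{6}$$

By Lemma 2 the production determines the type. So there are at most $p$ types and the algorithm does not abort. Every accepted tree is the shape of a derivation tree.

Call a class *mixed* if it contains at least two active non-terminals. Say that $B$ *uses* $\gamma$ if $\gamma[B]$ is the production of an accepted cell. In that case $\gamma$ is active, and $r(B,\gamma)\ge\kappa$ by (6).

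**Lemma 3.** *The members of a mixed class use at most one slot between them. That slot contains no member of a mixed class.*

*Proof.* We first show that no $B$ in a mixed class has two distinct active slots with $r(B,\gamma_j)\ge\kappa^2/2$. Suppose it does, and take another member $B'$ of its class. Since $\Delta\le\kappa^2/4$, Lemma 2 gives $r(B',\gamma_j)\ge\kappa^2/4$. By (5), all four productions exist and have expected counts at least $\kappa^3\Lambda/4=b\Lambda$. Lemmas 1 and 2 now contradict each other.

If one member of a class uses $\gamma$, then every member $B$ has $r(B,\gamma)\ge\kappa/2$. The first assertion follows.

For the second, suppose that $B$ is in a mixed class and uses a slot $\gamma$ containing $X$, where $X$ shares its class with some $X'\ne X$. Let $\gamma'$ be $\gamma$ with that occurrence of $X$ changed to $X'$. Apply Lemma 2 to the slot that $X$ occupies in $\gamma[B]$. This gives

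$$F_{\gamma'[B]}\ge(\kappa/2)F_{X'}\ge\kappa^2\Lambda/2 .$$

So $\gamma$ and $\gamma'$ are two slots of the kind just excluded. QED

**Lemma 4.** *The new pool satisfies (I).*

*Proof.* Let $x$ be the yield of an accepted tree. Starting at the root, move to a child whose label is in a mixed class for as long as there is one. Suppose we stop at a node $v$, of depth $j$ and type $\mathbf a$. Yields strictly shorten along the path, so $j<H$ and $x\in T(\mathbf a,j)$. We show that this set is pure.

Take any accepted tree with a node $v'$ of type $\mathbf a$ at depth $j$. No class occurring in $\mathbf a$ is mixed. So $v$ and $v'$ have the same production, and hence the same label.

If $j>0$, this label is in a mixed class and uses only one slot. So the parents of $v$ and $v'$ also have the same production. Every node on our path other than the root has its label in a mixed class, so the argument can be repeated $j$ times. The two roots have the same label. QED

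By induction, (I) and Lemmas 2–4 hold in every round. Purity is exact, which is why estimation errors are not amplified from one round to the next.

We turn to coverage. Call a derivation tree *lucky* if its yield has length at most $H$ and, in every round, each of its nodes avoids three events:

- its yield lies in a rare $T\cap T'$;
- its cell matches a rare pattern;
- its cell is good but has an unlisted type.

**Lemma 5.** *Every lucky tree is accepted in the last round. Except with probability $\delta/4$ over the samples of step 4, a fresh random tree is unlucky with probability at most $\epsilon_0$.*

*Proof.* By induction on $h$, the subtrees of a lucky tree that have height at most $h$ are accepted in round $h$. Indeed, their proper subtrees have yields in the incoming pool, and luck then makes all their cells good and listed. The height of the whole tree is at most $H$.

Suppose that good cells of some type appear in a random tree with probability at least $\eta$. That type is missed in step 4 with probability at most $\delta/(4pH)$. There are at most $pH$ types over all rounds. If none of these is missed, the probability of an unlucky tree is at most

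$$\Lambda/H+H(2\eta C+2\eta C+\eta p)\le\epsilon_0 .$$

QED

It remains to analyse the output, using the classes of the last round. Let $B$ belong to a mixed class whose members use the slot $\gamma$. If $\gamma[B]$ exists, let $\mathrm{up}(B)$ be its left-hand side. In all other cases $\mathrm{up}(B)$ is undefined.

Write $B\sim B'$ if, for some $j\ge0$, both $\mathrm{up}^j(B)$ and $\mathrm{up}^j(B')$ are defined and equal, and $\mathrm{up}^i(B)$ and $\mathrm{up}^i(B')$ have the same class for all $i<j$. This is an equivalence relation; for transitivity, take the larger of the two exponents. Since $S_0$ occurs on no right-hand side, it is equivalent only to itself.

**Lemma 6.** $L(\hat G)\subseteq L(G)$.

*Proof.* We first show that strings in the same component have equivalent labels. Let $x$ be replaceable by $x'$. Let $B_0,\dots,B_k$ be the labels of $x$ and of the successive yields in the chain, and let $B_0',\dots,B_k'$ be the labels after replacement. Both final yields contain end markers, so $B_k=B_k'=S_0$.

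If $B_i\ne B_i'$, equality of types puts them in the same mixed class. By Lemma 3 they occupy its unique slot, so $B_{i+1}=\mathrm{up}(B_i)$ and $B'_{i+1}=\mathrm{up}(B_i')$. Downward induction on $i$ gives $B_0\sim B_0'$.

Next we claim that any string derived in $\hat G$ from the component of $x$ is a phrase whose label is equivalent to that of $x$. We use induction on the derivation. Its first production comes from an accepted cell, with production $A\to X_1\cdots X_k$ in $G$. By induction, the string derived at each non-terminal position $i$ has a label $X_i'\sim X_i$.

If all these labels are unchanged, the whole string is in $L(A)$. Otherwise $X_i'\ne X_i$ for some $i$, and the class of $X_i$ is mixed. By Lemma 3 there is only one such position, and the other symbols form the slot of that class. The definition of $\sim$ says that $\mathrm{up}(X_i')$ exists and is equivalent to $\mathrm{up}(X_i)=A$. The whole string is in $L(\mathrm{up}(X_i'))$, which proves the claim.

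Applied to an initial symbol, the claim gives a phrase with label $S_0$. QED

**Lemma 7.** *Suppose that a random tree is unlucky with probability at most $\epsilon_0$. Call a production frequent if a random tree uses it with probability at least $\epsilon/p$. With probability at least $1-\delta/2$ over step 6, $L(\hat G)$ contains every sentence derivable using only frequent productions.*

*Proof.* Consider the unobserved derivation trees of the $m$ sentences. Except with probability $\delta/4$, every frequent production appears in both halves of the sample.

A *graft* is formed from two different sample trees, by replacing a subtree of the first with a subtree of the second that has the same root label. Let $c_B(t)$ count the nodes of $t$ labelled $B$. By context-freeness and the Cauchy–Schwarz inequality, the expected number of unlucky grafts for one ordered pair of trees is

$$\sum_BF_B\,E\big[c_B(t)\,1_{t\text{ unlucky}}\big]\le\Lambda\sqrt{\Lambda\epsilon_0}.$$

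So, except with probability $m\epsilon_0+m^2\Lambda^{3/2}\sqrt{\epsilon_0}\le\delta/4$, all sample trees and all grafts are lucky. By Lemma 5 they are accepted.

Grafting leaves the productions of the ancestors unchanged, and therefore their types. Hence, if two nodes in different sample trees have the same label $B\ne S_0$, their yields are joined in the graph. If $B$ appears in at least two sample trees, the yields of all its sample nodes lie in one component.

Map each such $B$ to that component. Every frequent production then maps to a production of $\hat G$, and those of $S_0$ map to productions of initial symbols. QED

**Theorem 2.** *Let $G$ be a disjoint grammar, possibly ambiguous, with at most $p$ productions of length at most $\ell$. Let its probabilities be $\sigma$-smoothed, and let its sentences carry hints of strength $q$. Outside a set of perturbations of probability at most $\delta$, the following holds whenever $E|w|^4\le\Lambda$.*

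*From*

$$\left(\frac{p\,|\Sigma|\,\Lambda}{\sigma q\epsilon\delta}\right)^{O(\ell^2)}$$

*positive examples, and in polynomial time for fixed $\ell$,* **PACHINT** *outputs a context-free grammar $\hat G$ such that, with probability at least $1-\delta$,*

$$L(\hat G)\subseteq L(G)\qquad\text{and}\qquad D\big(L(G)\setminus L(\hat G)\big)\le\epsilon .$$

*If every production is used with probability at least $\epsilon/p$, then $L(\hat G)=L(G)$ on the same event.*

*Proof.* The exceptional perturbations are those of Lemma 1. The failure probabilities in Proposition 2, Lemma 5 and Lemma 7 sum to $\delta$. Lemma 6 gives the inclusion. By Lemma 7, every tree of an omitted sentence uses an infrequent production, and such trees have total probability at most $\epsilon$. QED

## 6 Discussion

The closest earlier result is [Cla06]. From it we take the learning criterion, the comparison of context statistics, and the construction of a grammar from the components of a graph, which goes back to [CE05]. It follows the finite-state results of [RST98, CT04]. It was extended to unambiguous $k,l$-NTS languages in [LI10]. Shibata and Yoshinaka [SY13] treat other distributional classes under assumptions on the string distribution. Clark and Fijalkow [CF20] give consistent estimators for certain PCFGs in which every non-terminal has an anchor word. These learners use no hints, so Theorem 2 does not subsume them.

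When complete unlabelled trees are available, Sakakibara [Sak92] identifies reversible grammars in the limit, and [COC01] does the same for stochastic regular tree languages. Partial bracketing has been proposed as an aid to language acquisition [Mor86] and used experimentally [PS92, SIML21]. Theorem 2 shows that an inverse-polynomial amount of it is enough, under the stated conditions. Our correction for noise in the marks is the standard one from statistical query learning [Kea98].

Smoothing was used to avoid hard instances of Boolean learning in [KST09]. Clustering level by level also underlies recent work on hierarchical grammars of fixed depth with randomly chosen rules [KFW26, PCW26]. Here the rules are adversarial and only their probabilities are random. As a result the clusters can be wrong, and Lemmas 1, 3 and 4 are needed to recover from that.

Several limitations remain. The exponents are far from practical. The hints must have known rates and be independent given the tree, although the proof uses only $2\ell^2$-wise independence. Disjointness permits structural ambiguity, but it does not permit one string to belong to two categories. Theorem 1 uses some exponentially small production probabilities, which the hypotheses of [Cla06] allow.

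Theorem 1 also shows that smoothing cannot be removed from Theorem 2, even with perfect hints. We do not know whether the hints can be removed. Without them a pool may contain non-constituents, to which Lemma 1 does not apply. Smoothed polynomial learning from bare strings is thus left open, even for unambiguous NTS grammars.
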